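# Estimation of Time-Varying Covariance Matrices From Sparse Data, Optimal in Every Metric at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imaging studies of the developing brain often record one vector of regional measurements per child and ask how its covariance changes with age. The estimated matrix is then normalized, inverted, diagonalized, or compared with others in one of many non-Euclidean metrics. Near singular matrices these operations respond very differently to error, and smoothing in the metric of interest generally estimates the wrong matrix. We show that no choice of metric has to be made. One estimator of the ordinary covariance is minimax optimal, up to a constant, for every metric on the closed cone of nonnegative definite matrices and for every function of the matrix. The constant does not depend on the metric or the function, no logarithmic factor is lost, and eigenvalues may vanish. The mean is unknown, and only fourth moments are required. We obtain a formula for the minimax risk in an arbitrary metric, confidence sets, and optimality at individual covariance curves. For twice differentiable curves the optimal Bures–Wasserstein rate is $n^{-2/5}$, while local Fréchet smoothing cannot improve on $n^{-1/3}$.

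## 1. Introduction

Myelin levels in different regions of an infant's brain vary together, and the pattern changes as the child grows. Scans are hard to obtain, so the pattern often has to be learned from one scan per child. Petersen, Deoni and Müller (2018) estimated the covariance matrix $\Sigma(x)$ at age $x$ by local Fréchet smoothing of rank-one raw covariances, and obtained the usual nonparametric rate in the Frobenius metric. Their scientific conclusions concern other quantities: correlations, regression coefficients and a coefficient of determination. They found the regression coefficients sensitive to the matrix inversion, and they called for confidence sets.

This raises the question of the geometry in which covariance matrices should be smoothed. The candidates include the Frobenius, square root, Box–Cox, Bures–Wasserstein, log-Euclidean and affine-invariant metrics (Dryden, Koloydenko and Zhou, 2009; Pigoli et al., 2014; Petersen and Müller, 2016). With one observation per subject, a non-Euclidean Fréchet smoother estimates the $d$-covariance of Tavakoli et al. (2016) instead of $\Sigma(x)$. It thus seems that one must give up either the target or the geometry.

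We prove that neither has to be given up. We construct an estimator $\hat\Sigma(x)$ such that, for **every** Borel map $\phi$ into a metric space, $\phi(\hat\Sigma(x))$ is a minimax estimator of $\phi(\Sigma(x))$, up to a constant that does not depend on $\phi$. This holds for every order of smoothness, at every confidence level, and locally around every matrix, including singular ones.

Previous estimators of covariance functions from vector data were analyzed in Euclidean-type norms (Yin et al., 2010; Chen and Leng, 2016). Intrinsic methods fix one geometry and take matrices or operators as data (Yuan et al., 2012; Chau and von Sachs, 2021; Santoro and Panaretos, 2023). Two lines of work are closer to ours. Reiß and Winkelmann (2023) showed, for rank tests, how rotating eigenspaces bias the small eigenvalues of local averages. Patschkowski and Rohde (2016) and Ray and Schmidt-Hieber (2016) obtained rates that improve where a scalar function is small. We know of no earlier result that covers all metrics, or that gives minimax rates for the Box–Cox family on the closed cone.

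Several ingredients are borrowed. The modulus of continuity and its duality with linear estimation come from Donoho and Liu (1991) and Donoho (1994), and the benchmark for an individual curve from Cai and Low (2015). Estimated weights go back to Carroll (1982). Differencing is standard in variance estimation (Müller and Stadtmüller, 1987; Wang et al., 2008), and aggregation by medians is due to Nemirovsky and Yudin (1983).

Section 2 describes the geometry of the estimation error and the estimator. Section 3 applies the results to nearly singular covariances. Section 4 contains the formal statements and proofs.

## 2. Smoothing Covariances in an Estimated Metric

### 2.1. Preliminaries

We observe i.i.d. pairs $(X_i,Y_i)\in[0,1]\times\mathbb R^p$, $i\le n$, with
$$\mu(t)=E(Y_i\mid X_i=t),\qquad \Sigma(t)=\mathrm{Cov}(Y_i\mid X_i=t).$$
Let $\mathcal S_p$ be the cone of nonnegative definite matrices, $\preceq$ its order, and $m=p(p+1)/2$. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. For $\beta>0$ and $\ell=\lceil\beta\rceil-1$, define the seminorm
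$$|F|_\beta=\max\Big\{\max_{1\le i\le \ell}\sup_t\|F^{(i)}(t)\|,\ \sup_{s\ne t}\frac{\|F^{(\ell)}(s)-F^{(\ell)}(t)\|}{|s-t|^{\beta-\ell}}\Big\}.$$

Fix an age $x$ and an error probability $\delta\in(0,1/8]$, and put
$$N=\frac n{\log(1/\delta)},\qquad \gamma=\begin{cases}\min(\beta,2),&0<x<1,\\ \min(\beta,1),&x\in\{0,1\}.\end{cases}$$
Let $\mathcal V\subset\mathcal S_p$ be a closed convex set known to contain $\Sigma(x)$. It may be the whole cone.

A *target* is a Borel map $\phi$ from $\mathcal V$ into a metric space with distance $d$. We write $d_\phi(S,S')=d(\phi(S),\phi(S'))$. The identity map with any of the metrics above is a target. So are correlation matrices, ridge regression coefficients and eigenprojections, with any convention where they are undefined.

### 2.2. Smoothing With Scalar Weights

If $\mu=0$ is known, the local Fréchet estimator of Petersen, Deoni and Müller (2018) has the form
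$$\Pi\Big(\sum_{i=1}^n w_iY_iY_i^\top\Big),\tag{2.1}$$
where $\Pi$ sets negative eigenvalues to zero and the $w_i$ depend on the ages. Two observations lead away from this form.

**Remark 1.** The noise in a raw covariance is small in directions of small variance. Such directions call for narrow windows, while (2.1) uses the same window in all directions.

**Remark 2.** In any metric induced by an inner product, the Fréchet mean of raw covariances is still the ordinary covariance. We may therefore use $\|V(t)^{-1/2}(S-S')V(t)^{-1/2}\|$ at age $t$, and estimate $V$ from the data.

### 2.3. The Geometry of the Error

Let $V(t)$ be positive definite, with $V$ and $V^{-1}$ bounded. For functions $\Delta$ with symmetric matrix values, set
$$|\Delta|_V^2=N\int_0^1\|V^{-1/2}\Delta V^{-1/2}\|^2dt,\qquad \mathcal K(V)=\{\Delta(x):|\Delta|_\beta\le1,\ |\Delta|_V\le1\}.$$
The set $\mathcal K(V)$ is compact, convex and symmetric, with nonempty interior. It describes smooth perturbations that are hidden by noise of size $V$. For $\Lambda\ge1$,
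$$V\preceq\Lambda V'\ \text{ on }[0,1]\quad\Longrightarrow\quad\mathcal K(V)\subset\Lambda\mathcal K(V').\tag{2.2}$$

Among curves with $\Sigma(x)=S$, the largest noise will turn out to be
$$E_S(t)=S+(|t-x|+1/N)^\gamma I.$$
To describe $\mathcal K(E_S)$, define for $a,b\ge0$
$$W_{a,b}(s)=\frac1{\{a+(s+1/N)^\gamma\}\{b+(s+1/N)^\gamma\}},\qquad \sigma_{a,b}(h)=\Big(N\int_0^hW_{a,b}\Big)^{-1/2},$$
$$\omega(a,b)=\min_{0<h\le1}\max\{h^\beta,\sigma_{a,b}(h)\}.$$
If $S=\sum_j\lambda_ju_ju_j^\top$ is a spectral decomposition, let
$$\|M\|_S^2=\sum_{j,k}\frac{(u_j^\top Mu_k)^2}{\omega(\lambda_j,\lambda_k)^2}.\tag{2.3}$$
This norm does not depend on the choice of eigenvectors.

### 2.4. Estimation

The construction uses large constants $k_0,k_1,k_2$, which are fixed in Section 4.

*Cells.* Partition $[0,1]$ into consecutive intervals $I_j$, indexed by integers, with $x\in I_0$ and lengths $r_j$ satisfying
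$$k_0\log(e+|j|)\le Nr_j\le4k_0\log(e+|j|).$$
One can work outward from $x$ and merge the leftovers into the end cells. Let $I_j^*$ be the union of $I_j$ and its neighbors. Take a smooth partition of unity $\chi_j$, supported in $I_j^*$, with $|\chi_j^{(i)}|\le Cr_j^{-i}$ for $i\le\ell+1$. Cut $I_j$ into $2\ell+1$ equal pieces, and call the odd-numbered pieces its *windows*, indexed by $\tau=0,\dots,\ell$. The curve as seen at the resolution of the cells is
$$\bar\Sigma(t)=V_j:=\frac1{r_j}\int_{I_j}\Sigma+r_j^\beta I,\qquad t\in I_j.\tag{2.4}$$

*Contrasts.* Take $\ell+2$ observations with ages in one window. Choose a unit vector $(e_i)$ with $\sum e_iq(X_i)=0$ for all polynomials $q$ of degree at most $\ell$, and put $Z=\sum e_iY_i$. The *age distribution* of $Z$ has mass $e_i^2$ at $X_i$. Different contrasts use disjoint observations, selected by ages and indices only.

*Centerpoints.* Any $g$ points in $\mathbb R^m$ have a centerpoint, that is, a point such that every closed halfspace containing it contains at least $g/(m+1)$ of them (Rado, 1946). It lies in their convex hull.

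Split the sample into $J=\lceil2(m+1)^2\log(1/\delta)\rceil$ groups, each with two halves of size $\lfloor n/(2J)\rfloor$. Put $g_j=\lceil k_1\log(e+|j|)\rceil$. Steps 1–3 are carried out in each group. If some window has too few observations, the group returns a fixed element of $\mathcal V$.

**Step 1.** From the first half, form $g_j$ batches in $I_j$, each with $k_2$ contrasts from every window. For each batch compute the average of $ZZ^\top$ and add $r_j^\beta I$. On $I_j$, let $\hat V(t)$ be a centerpoint of these $g_j$ matrices.

**Step 2.** From the second half, form $g_j$ contrasts in each window of $I_j$. Average their matrices $ZZ^\top$ to get $\bar C_{j\tau}$, and their age distributions to get $\nu_{j\tau}$. Let $P_j$ be the matrix polynomial of degree at most $\ell$ with $\int P_j\,d\nu_{j\tau}=\bar C_{j\tau}$ for all $\tau$. Put $\tilde\Sigma=\sum_j\chi_jP_j$.

**Step 3.** By Auerbach's lemma there are $M_1,\dots,M_m\in\mathcal K(\hat V)$ and a dual basis $A_1,\dots,A_m$ with $|\langle A_i,\cdot\rangle|\le1$ on $\mathcal K(\hat V)$. Choose symmetric matrix weights $w_i(t)$ satisfying the convex constraints
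$$\Big|\int\langle w_i,\Delta\rangle-\langle A_i,\Delta(x)\rangle\Big|\le|\Delta|_\beta\ \text{ for all }\Delta,\qquad \int\|\hat V^{1/2}w_i\hat V^{1/2}\|^2\le N.\tag{2.5}$$
Compute $\sum_iM_i\int\langle w_i,\tilde\Sigma\rangle$, and return a nearest point of $\mathcal V$ in the norm with unit ball $\mathcal K(\hat V)$.

**Step 4.** Let $\hat\Sigma(x)\in\mathcal V$ be a centerpoint of the $J$ group estimates.

Lemmas 1 and 3 show that the polynomials and weights exist. To make the choices in Step 3 measurable, one may round $\hat V$ to rational matrices within a factor of two.

## 3. Application to Nearly Singular Covariances

Theorem 1 says that the error has the shape of the unit ball of (2.3). For $0\le b\le a\le1$, write $\tilde a=a+N^{-\gamma}$ and $\tilde b=b+N^{-\gamma}$. We show below that
$$\omega(a,b)\le C\Big\{(\tilde a\tilde b/N)^{\beta/(2\beta+1)}+\big(\tilde a\,\tilde b^{1-1/\gamma}/N\big)^{1/2}\Big\},\tag{3.1}$$
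with a matching lower bound if $\gamma>1$ or $a=b$.

Consider $\beta=2$, fixed $\delta$ and an interior age. At $\Sigma(x)=\mathrm{diag}(1,0)$, the large variance is estimated at rate $n^{-2/5}$, the off-diagonal entry at rate $n^{-1}$, and the small variance at rate $n^{-2}$. The estimator attains all three without knowing the eigenvectors.

Table 1 lists minimax rates that follow from Corollary 1. Here $d_\alpha(S,S')=\|S^\alpha-S'^\alpha\|$ is the Box–Cox metric, and the Bures–Wasserstein metric is $d_{BW}(S,S')=\min_O\|S^{1/2}-S'^{1/2}O\|$, the minimum being over orthogonal matrices.

**Table 1.** Minimax rates for $\beta=2$ and fixed $\delta$.

| Metric | Values of $\Sigma(x)$ | Interior age | Endpoint |
|---|---|---|---|
| Frobenius, square root, Bures–Wasserstein | $0\preceq S\preceq I$ | $n^{-2/5}$ | $n^{-2/5}$ |
| Box–Cox, $0<\alpha\le1$ | $0\preceq S\preceq I$ | $n^{-\min(2/5,\,2\alpha)}$ | $n^{-\min(2/5,\,\alpha)}$ |
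| Affine-invariant, log-Euclidean | $\lambda I\preceq S\preceq I$, $\ n^{-\gamma}\le\lambda\le1/2$ | $\lambda^{-1/5}n^{-2/5}$ | $\lambda^{-1/5}n^{-2/5}+(n\lambda)^{-1/2}$ |

Rank deficiency therefore costs nothing in the Bures–Wasserstein metric. The Box–Cox family has a phase transition at $\alpha=1/5$, which moves to $\alpha=2/5$ at the endpoints.

The problem also singles out a geometry of its own. At a fixed positive definite $S$, the norm (2.3) is asymptotically proportional to $\|S^{-\theta/2}MS^{-\theta/2}\|$ with $\theta=2\beta/(2\beta+1)$. This lies between the Frobenius geometry, $\theta=0$, and the affine-invariant geometry, $\theta=1$.

## 4. Theoretical Results

We use the following assumptions.

- **(A1)** The ages have a density $f$ with $0<f_-\le f\le f_+$.
- **(A2)** $|\Sigma|_\beta\le1$ and $|\mu|_{\beta/2}\le1$.
- **(A3)** For some $\kappa\ge3$ and all $u,t$, we have $E[\{u^\top(Y_1-\mu(t))\}^4\mid X_1=t]\le\kappa\{u^\top\Sigma(t)u\}^2$.

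Assumption (A2) places no bound on the eigenvalues, and other radii follow by rescaling $Y$. For $\beta=2$ it asks only for a Lipschitz mean. Assumption (A3) includes all Gaussian laws.

Constants $c,C,C_1,N_0$ depend only on $p,\beta,\kappa,f_-,f_+$ and, for interior $x$, on $\min(x,1-x)$. We assume $N\ge N_0$ throughout. The estimator uses $\delta$ and the constants in the assumptions. We have not optimized the dependence on $p$.

For $\mathcal W\subset\mathcal V$, let $R_\phi(\mathcal W)$ be the infimum of all $\rho$ for which some estimator $\hat\phi$ satisfies
$$P\{d(\hat\phi,\phi(\Sigma(x)))>\rho\}\le\delta$$
under every distribution obeying (A1)–(A3) with $\Sigma(x)\in\mathcal W$. This is the minimax quantile (Ma, Verchand and Samworth, 2024). The competing estimator may be designed for $\phi$ and $\mathcal W$. Put
$$\Omega_\phi=\sup\{d_\phi(S,S'):S,S'\in\mathcal V,\ \|S'-S\|_S\le1\}.$$

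**Theorem 1.** *Under (A1)–(A3), with probability at least $1-\delta$, the estimate $\hat\Sigma(x)$ belongs to*
$$\mathcal W=\{S\in\mathcal V:\|S-\Sigma(x)\|_{\Sigma(x)}\le C_1\}.$$
*On this event, simultaneously for all targets $\phi$,*
$$d_\phi(\hat\Sigma(x),\Sigma(x))\le C\,R_\phi(\mathcal W)\le C\,R_\phi(\mathcal V).$$
*Moreover, every target satisfies $c\,\Omega_\phi\le R_\phi(\mathcal V)\le C\,\Omega_\phi$.*

Theorem 1 adapts to the value of the curve at $x$. The next result adapts to the whole curve. For a seminorm $\|\cdot\|_*$ on symmetric matrices, let $R_*(\Sigma,\Sigma')$ be the minimax quantile for estimating the value at $x$ when the data are known to be centered Gaussian with curve $\Sigma$ or $\Sigma'$. Let $R_*(\Sigma)$ be its supremum over curves $\Sigma'$ obeying (A2).

**Theorem 2.** *Assume (A1)–(A3).*

*(a) With probability at least $1-\delta$, we have $\hat\Sigma(x)-\Sigma(x)\in C\,\mathcal K(\bar\Sigma)$.*

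*(b) Suppose that $\mathcal V=\mathcal S_p$, $|\Sigma|_\beta\le1/2$, and $\bar\Sigma\preceq\Lambda\Sigma$ on $[0,1]$ for some $\Lambda\ge1$. On the same event, $\|\hat\Sigma(x)-\Sigma(x)\|_*\le C\Lambda R_*(\Sigma)$ for every seminorm.*

Since $r_j\le C\log N/N$, the condition $\bar\Sigma\preceq\Lambda\Sigma$ holds with $\Lambda=C$ whenever $\Sigma\succeq(\log N/N)^{\min(\beta,1)}I$. Part (b) makes no claim for curves that degenerate below the resolution of the cells. Theorem 1 covers these too.

**Corollary 1.** *(a) For $\mathcal V=\{0\preceq S\preceq I\}$ and fixed $0<\alpha\le1$, the minimax quantile in $d_\alpha$ is of order*
$$N^{-\beta/(2\beta+1)}+N^{-\alpha\gamma}.$$
*The case $\alpha=1/2$ also gives the order for $d_{BW}$.*

*(b) For $\mathcal V=\{\lambda I\preceq S\preceq I\}$ with $N^{-\gamma}\le\lambda\le1/2$, the order in the affine-invariant and log-Euclidean metrics is*
$$\lambda^{-1/(2\beta+1)}N^{-\beta/(2\beta+1)}+(N\lambda^{1/\gamma})^{-1/2}.$$

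**Corollary 2.** *The set $\mathcal C=\{S\in\mathcal V:\|\hat\Sigma(x)-S\|_S\le C_1\}$ contains $\Sigma(x)$ with probability at least $1-\delta$. On this event its $d_\phi$-diameter is at most $C R_\phi(\mathcal V)$ for every $\phi$.*

Corollary 2 also gives adaptation by the method of Lepski (1991). Given candidates $\beta_1<\dots<\beta_G$, compute the corresponding sets $\mathcal C_1,\dots,\mathcal C_G$ with error probability $\delta/G$. Take a point in the last nonempty intersection $\mathcal C_1\cap\dots\cap\mathcal C_g$. If (A2) holds for $\beta_i$, it holds for all smaller values. So with probability at least $1-\delta$, both this point and $\Sigma(x)$ lie in $\mathcal C_i$.

Finally, no choice of kernel or bandwidth gives (2.1) these properties.

**Proposition 1.** *Let $p=2$. For each large $n$ there is a centered Gaussian model obeying (A1)–(A3), with $\Sigma\preceq I$, in which every estimator (2.1) has $d_{BW}$-error at least $cn^{-\beta/(2\beta+2)}$ with probability at least $1/2$. The weights may depend on the ages and on the true curve.*

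We begin the proofs with three lemmas for the upper bound. Throughout, $\psi$ is a smooth function with values in $[0,1]$, equal to one on $[-1/2,1/2]$ and supported in $[-1,1]$. For matrix functions, $A\asymp B$ means $cA\preceq B\preceq CA$.

**Lemma 1.** *Let $I\subset I^*\subset[0,1]$ be intervals of lengths $r$ and at most $Cr$. Let $\nu_0,\dots,\nu_\ell$ be probability measures on the respective windows of $I$. There are unique polynomials $q_\tau$ of degree at most $\ell$ with $\int q_\tau\,d\nu_{\tau'}=1\{\tau=\tau'\}$, and $|q_\tau^{(i)}|\le Cr^{-i}$ on $I^*$. Every real function $g$ satisfies*
$$\sup_{I^*}|g|\le C\Big(\sum_\tau\Big|\int g\,d\nu_\tau\Big|+r^\beta|g|_\beta\Big),\tag{4.1}$$
$$\sup_{I^*}|g|\le C\Big(\Big\{\frac1r\int_Ig^2\Big\}^{1/2}+r^\beta|g|_\beta\Big).\tag{4.2}$$

*Proof.* For a real polynomial $q$ of degree at most $\ell$, the integral $\int q\,d\nu_\tau$ equals $q(t_\tau)$ at some point of window $\tau$. These points are separated by at least $r/(2\ell+1)$. Lagrange's formula gives $\sup_{I^*}|q^{(i)}|\le Cr^{-i}\max_\tau|\int q\,d\nu_\tau|$, which proves the first assertion. Applying this bound to a Taylor polynomial of $g$ gives (4.1). Uniform measures $\nu_\tau$ and the Cauchy–Schwarz inequality give (4.2). ∎

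**Lemma 2.** *Put $\varepsilon=1/(2m+2)$. Suppose that each of $g$ independent points in $\mathbb R^m$ lies in a closed convex set $B$ with probability at least $1-\varepsilon$. Then their centerpoint lies in $B$ with probability at least $1-\exp\{-g/(2(m+1)^2)\}$.*

*Proof.* If the centerpoint is outside $B$, some closed halfspace contains it and misses $B$. At least $2\varepsilon g$ points are then outside $B$. Apply Hoeffding's inequality. ∎

**Lemma 3.** *If $|\langle A,\cdot\rangle|\le1$ on $\mathcal K(V)$, there is a weight $w$ satisfying (2.5) with $A$ and $V$ in place of $A_i$ and $\hat V$.*

*Proof.* Give pairs $(\Delta_1,\Delta_2)$, with $|\Delta_1|_\beta<\infty$ and $\Delta_2\in L^2$, the seminorm $\max(|\Delta_1|_\beta,|\Delta_2|_V)$. On the diagonal, it dominates the functional $(\Delta,\Delta)\mapsto\langle A,\Delta(x)\rangle$. The Hahn–Banach theorem extends this functional to $L_1(\Delta_1)+L_2(\Delta_2)$, with $|L_1|\le|\cdot|_\beta$ and $|L_2|\le|\cdot|_V$. By the Riesz theorem, $L_2(\Delta)=\int\langle w,\Delta\rangle$ with $N^{-1}\int\|V^{1/2}wV^{1/2}\|^2\le1$. The bound on $L_1$ is the first constraint in (2.5). ∎

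**Proof of Theorem 2(a).** By Lemma 2 and the choice of $J$, it suffices to prove the assertion for one group with probability at least $1-\varepsilon$.

*Moments of contrasts.* Apply (4.1) to the nonnegative functions $u^\top\Sigma u$. For any probability measures $\nu_\tau$ on the windows of $I_j$, we get
$$\Sigma(t)\preceq CV_j\ \text{ on }I_j^*,\qquad \sum_\tau\int\Sigma\,d\nu_\tau+r_j^\beta I\asymp V_j.\tag{4.3}$$
In particular, $V_j\asymp V_{j+1}$. These constants do not depend on $k_0,k_1,k_2$.

Condition on the ages, and consider a contrast in $I_j$ with age distribution $\nu$. It annihilates the Taylor polynomial of $\mu$, so $\|EZ\|\le Cr_j^{\beta/2}$. With (A3), (4.3) and Minkowski's inequality, this gives
$$EZZ^\top=\int\Sigma\,d\nu+(EZ)(EZ)^\top,\qquad\|(EZ)(EZ)^\top\|\le Cr_j^\beta,\qquad E\|V_j^{-1/2}Z\|^4\le C.\tag{4.4}$$

*The estimated metric.* By (4.3) and (4.4), a batch matrix $G$ in Step 1 satisfies $EG\asymp V_j$ and
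$$E\|V_j^{-1/2}(G-EG)V_j^{-1/2}\|^2\le C/k_2.$$
Fix $k_2$ so large that $cV_j\preceq G\preceq CV_j$ with probability at least $1-\varepsilon$. These inequalities define a closed convex set, so Lemma 2 applies to each cell. Fix $k_1$ so large that $\sum_j\exp\{-g_j/(2(m+1)^2)\}\le\varepsilon/3$. Provided that all windows have enough observations, it follows that
$$\hat V\asymp\bar\Sigma\ \text{ on }[0,1]\tag{4.5}$$
with conditional probability at least $1-\varepsilon/3$.

Each window of $I_j$ needs at most $(\ell+2)k_2g_j$ observations from each half. Its expected count is at least $ck_0\log(e+|j|)$. By Chernoff's bound and a union bound, we can fix $k_0$ so that all windows have enough observations with probability at least $1-\varepsilon/3$. From now on we condition on the ages and the first half, and assume both events.

*Bias.* Let $\Sigma^*=E\tilde\Sigma$, and let $T_j$ be the Taylor polynomial of $\Sigma$ of degree $\ell$ at a point of $I_j$. By (4.4) and Lemma 1, the $i$th derivative of $EP_j-T_j$ is at most $Cr_j^{\beta-i}$ on $I_j^*$. The same holds for $\Sigma-T_j$ when $i\le\ell$, and its $\ell$th derivative has Hölder constant at most one. Leibniz's rule gives $|\chi_j(EP_j-\Sigma)|_\beta\le C$. At most three of these functions are supported at any point, so
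$$|\Sigma^*|_\beta\le C,\qquad\|\Sigma^*(x)-\Sigma(x)\|\le Cr_0^\beta.$$

We have $\bar\Sigma\succeq(r_0/4)^\beta I$ everywhere and $Nr_0\le C$. The function $\psi((t-x)/r_0)\{\Sigma^*(x)-\Sigma(x)\}$ therefore shows that $\Sigma^*(x)-\Sigma(x)\in C\mathcal K(\bar\Sigma)$. By (2.2), (4.5) and the first constraint in (2.5),
$$\Big|\int\langle w_i,\Sigma^*\rangle-\langle A_i,\Sigma(x)\rangle\Big|\le C.$$

*Variance.* The matrices $\bar C_{j\tau}$ are independent. By (4.4),
$$E\|V_j^{-1/2}(\bar C_{j\tau}-E\bar C_{j\tau})V_j^{-1/2}\|^2\le C/g_j\le C/(Nr_j).$$
Write $P_j=\sum_\tau q_{j\tau}\bar C_{j\tau}$, with $q_{j\tau}$ from Lemma 1. The Cauchy–Schwarz inequality, (4.5) and the second constraint in (2.5) yield
$$\mathrm{Var}\int\langle w_i,\tilde\Sigma\rangle\le\sum_j\frac C{Nr_j}\Big(\int_{I_j^*}\|V_j^{1/2}w_iV_j^{1/2}\|\Big)^2\le\frac CN\int\|\hat V^{1/2}w_i\hat V^{1/2}\|^2\le C.$$

By Chebyshev's inequality, with probability at least $1-\varepsilon/3$, all $m$ coordinates in Step 3 have error at most $C$. The error then lies in $C\mathcal K(\hat V)$. Passing to a nearest point of $\mathcal V$ at most doubles it. Finally, $\mathcal K(\hat V)\subset C\mathcal K(\bar\Sigma)$. ∎

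The next lemmas identify $\mathcal K(E_S)$, compare the norms at nearby matrices, and bound the power of tests.

**Lemma 4.** *Let $S\in\mathcal S_p$.*

*(a) Every $M\in\mathcal K(E_S)$ satisfies $\|M\|_S\le C$.*

*(b) For every symmetric $M$ there is a function $\Delta$, equal to $M$ for $|t-x|\le1/(2N)$, such that*
$$|\Delta|_\beta+|\Delta|_{E_S}+\sup_t\|E_S^{-1/2}\Delta E_S^{-1/2}\|\le C\|M\|_S.$$

*Proof.* Work in an eigenbasis of $S$, in which $E_S(t)$ is diagonal for all $t$. For the entry $(j,k)$, abbreviate $W=W_{\lambda_j,\lambda_k}$, and likewise $\sigma$ and $\omega$.

(a) The corresponding entry $g$ of an admissible $\Delta$ satisfies $|g|_\beta\le1$ and $N\int W(|t-x|)g(t)^2dt\le1$. Fix $h\in(0,1]$. On a side of $x$ of length at least $1/2$, let $H_i$ be the interval of points at distance between $2^{-i-2}h$ and $2^{-i-1}h$ from $x$, for $i\ge0$. By (4.2), either $|g(x)|\le Ch^\beta$, or
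$$g(x)^2|H_i|\le C\int_{H_i}g^2\quad\text{for all }i.$$
The weight $W$ varies by a bounded factor on each $H_i$. In the second case, multiplying by $W$ and summing gives $g(x)^2N\int_0^{h/2}W\le C$. Since $W$ decreases, this implies $|g(x)|\le C\sigma(h)$. Minimizing over $h$ gives $|g(x)|\le C\omega$.

(b) Let $h_{jk}$ be the largest $h\le1$ with $h^\beta\le\sigma(h)$. Then $\omega=\sigma(h_{jk})$, and $\omega=h_{jk}^\beta$ if $h_{jk}<1$. Since $\sigma(1/N)\ge N^{-\gamma}\ge N^{-\beta}$, we have $h_{jk}\ge1/N$. Consequently,
$$\omega\le\sigma(1/N)\le C\{(\lambda_j+N^{-\gamma})(\lambda_k+N^{-\gamma})\}^{1/2}.\tag{4.6}$$
Put $\Delta_{jk}(t)=M_{jk}\psi((t-x)/h_{jk})$ if $h_{jk}<1$, and $\Delta_{jk}\equiv M_{jk}$ otherwise. Then $|\Delta_{jk}|_\beta\le C|M_{jk}|/\omega$ and $N\int W(|t-x|)\Delta_{jk}^2\,dt\le2M_{jk}^2/\omega^2$. The uniform bound follows from (4.6). ∎

**Lemma 5.** *Let $\rho\ge1$ and $N\ge4\rho^2$. If $S,S'\in\mathcal S_p$ and $\|S'-S\|_S\le\rho$, then the norms $\|\cdot\|_S$ and $\|\cdot\|_{S'}$ agree within a factor $C_\rho$.*

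*Proof.* Take $h=4\rho^2/N$ and $\lambda=2\rho(2h)^\gamma$. Both $h^\beta$ and $\sigma_{a,b}(h)$ are at most $\{(a+\lambda)(b+\lambda)\}^{1/2}/(2\rho)$, and hence so is $\omega(a,b)$. It follows that
$$\|(S+\lambda I)^{-1/2}(S'-S)(S+\lambda I)^{-1/2}\|\le1/2.$$
Both matrices are nonnegative definite, and $N^{-\gamma}\le\lambda\le C_\rho N^{-\gamma}$. Therefore $E_S\asymp E_{S'}$, with constants depending on $\rho$. Apply (2.2) and Lemma 4. ∎

**Lemma 6.** *Let $B,B'$ be covariance curves and $T\subset[0,1]$. Suppose that, outside $T$, the matrix $H=B^{-1/2}(B'-B)B^{-1/2}$ exists and satisfies $\|H\|\le1/2$, and that*
$$|T|+\int_{T^c}\|H\|^2\le\frac1{16f_+N}.$$
*Then no test between the centered Gaussian models with curves $B$ and $B'$ has both error probabilities at most $\delta$.*

*Proof.* Outside $T$, the conditional Kullback–Leibler divergence is at most $\|H\|^2/2$. So one observation has Hellinger affinity at least $1-1/(16N)$, and the sample has affinity at least $e^{-n/(8N)}=\delta^{1/8}$. The sum of the error probabilities is at least half the squared affinity (Tsybakov, 2009, Section 2.4). Finally, $\delta^{1/4}/2>2\delta$ for $\delta\le1/8$. ∎

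**Proof of Theorem 1.** *The error bound.* We first claim that
$$\Sigma(t)\preceq2\Sigma(x)+C|t-x|^\gamma I.\tag{4.7}$$
If $x+s$ and $x-s$ both lie in $[0,1]$, then (A2) gives
$$\Sigma(x+s)+\Sigma(x-s)\preceq2\Sigma(x)+2|s|^{\min(\beta,2)}I,$$
and we can drop the nonnegative definite term $\Sigma(x-s)$. This is the argument behind Glaeser's (1963) inequality. For the remaining $t$, and when $x$ is an endpoint, use $\|\Sigma(t)-\Sigma(x)\|\le|t-x|^{\min(\beta,1)}$.

For $t\in I_j$ we have $r_j\le C(|t-x|+1/N)$. Hence (4.7) implies $\bar\Sigma\preceq CE_{\Sigma(x)}$. Theorem 2(a), (2.2) and Lemma 4(a) now give $\|\hat\Sigma(x)-\Sigma(x)\|_{\Sigma(x)}\le C_1$ with probability at least $1-\delta$.

*Close pairs cannot be distinguished.* We show that there is $c_0\in(0,1]$ such that, for any $\mathcal U\subset\mathcal V$ and $S,S'\in\mathcal U$,
$$\|S'-S\|_S\le c_0\quad\Longrightarrow\quad d_\phi(S,S')\le2R_\phi(\mathcal U).\tag{4.8}$$
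Let $B(t)=S+c_1|t-x|^\gamma I$, with $c_1>0$ so small that $|B|_\beta\le1/2$. This is possible because either $\gamma=\beta\le2$, or $|t-x|^\gamma$ is a polynomial on $[0,1]$. Take $\Delta$ from Lemma 4(b) for $M=S'-S$, and set $B'=B+\Delta$. Let $T=\{t:|t-x|\le1/(64f_+N)\}$.

On $T$ we have $B'=S'+c_1|t-x|^\gamma I\succeq0$. Outside $T$ we have $B\succeq cE_S$, so that, in the notation of Lemma 6,
$$\|H\|\le Cc_0,\qquad\int_{T^c}\|H\|^2\le Cc_0^2/N.$$
For small $c_0$, it follows that $B'$ is a covariance curve with $|B'|_\beta\le1$, and that Lemma 6 applies. The two curves take the values $S$ and $S'$ at $x$. An estimator whose error is below $d_\phi(S,S')/2$ with probability at least $1-\delta$ under both would give a test excluded by Lemma 6. This proves (4.8).

*Chaining.* Let $\mathcal U$ be convex, and let $S,S'\in\mathcal U$ satisfy $\|S'-S\|_S\le\rho$, where $\rho\ge1$. Divide the segment from $S$ to $S'$ into $L=\lceil C_\rho\rho/c_0\rceil$ equal steps. By Lemma 5, each step has length at most $c_0$ in the norm at its starting point. The triangle inequality and (4.8) give
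$$d_\phi(S,S')\le2L\,R_\phi(\mathcal U),\qquad d_\phi(S,S')\le L\,\Omega_\phi.\tag{4.9}$$
The number $L$ does not depend on $\phi$.

Apply (4.9) with $\mathcal U=\mathcal W$ to the pair $\Sigma(x),\hat\Sigma(x)$. This gives the simultaneous bound, and also $R_\phi(\mathcal V)\le C\Omega_\phi$. Taking $\mathcal U=\mathcal V$ and $\rho=1$ gives $\Omega_\phi\le CR_\phi(\mathcal V)$. ∎

**Proof of Theorem 2(b).** Let $|\Delta|_\beta\le1$ and $|\Delta|_{\bar\Sigma}\le1$. On $I_j$, each entry $g$ of $V_j^{-1/2}\Delta V_j^{-1/2}$ satisfies $|g|_\beta\le r_j^{-\beta}$ and $r_j^{-1}\int_{I_j}g^2\le1/(Nr_j)\le1$. By (4.2), $\|\bar\Sigma^{-1/2}\Delta\bar\Sigma^{-1/2}\|\le C$ everywhere.

For small $c$, the function $\Sigma'=\Sigma+(c/\Lambda)\Delta$ is therefore a covariance curve obeying (A2). Lemma 6 applies to $\Sigma$ and $\Sigma'$ with $T=\emptyset$. Thus
$$R_*(\Sigma)\ge\frac c{2\Lambda}\sup_{M\in\mathcal K(\bar\Sigma)}\|M\|_*,$$
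and the assertion follows from part (a). ∎

**Proof of (3.1) and Corollary 1.** Put $h_0=(\tilde a\tilde b/N)^{1/(2\beta+1)}$. For $h\le\min(1,\tilde b^{1/\gamma})$ we have $\sigma_{a,b}(h)\le C\{\tilde a\tilde b/(Nh)\}^{1/2}$. The choice $h=\min(h_0,\tilde b^{1/\gamma})$ proves (3.1).

Conversely, $W_{a,b}\le1/(\tilde a\tilde b)$ gives $\omega(a,b)\ge h_0^\beta$. If $\gamma>1$, or if $a=b$ and $\gamma>1/2$, then $\int_0^\infty W_{a,b}\le C\tilde b^{1/\gamma}/(\tilde a\tilde b)$. This bounds $\omega(a,b)$ below by a multiple of the second term in (3.1). If $a=b$ and $\gamma\le1/2$, then $\gamma=\beta$ and $h_0\le\tilde a^{1/\beta}$, so the first term dominates.

For Corollary 1 we evaluate $\Omega_\phi$. Let $S,S'\in\mathcal V$ with $\|S'-S\|_S\le1$. By Lemma 5, $S'-S$ has norm at most $C$ at every point of the segment between them.

(a) Adding $N^{-\gamma}I$ to both matrices changes their $d_\alpha$-distance by at most $CN^{-\alpha\gamma}$. The derivative of a matrix function multiplies entries in the eigenbasis by divided differences (Bhatia, 1997, Theorem V.3.3). For $a\ge b$, the divided difference of $t^\alpha$ at $\tilde a,\tilde b$ is at most $\tilde a^{\alpha-1}$, and $\omega(a,b)\le\omega(a,a)$. Integration along the segment gives
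$$d_\alpha(S,S')\le CN^{-\alpha\gamma}+C\sup_{0\le a\le1}\Big\{\tilde a^{\alpha-1/(2\beta+1)}N^{-\beta/(2\beta+1)}+\tilde a^{\alpha-1/(2\gamma)}N^{-1/2}\Big\}.$$
Each term is monotone in $a$. Evaluating at $a=0$ and $a=1$ gives the upper bound.

For the lower bound, let $u$ be a unit vector. Use the pairs $(I,\,I-cN^{-\beta/(2\beta+1)}uu^\top)$ and $(0,\,cN^{-\gamma}uu^\top)$. The result for $d_{BW}$ follows because $d_{BW}\le d_{1/2}$, with equality for commuting matrices.

(b) In both metrics the segment has length at most $C\sup_{\lambda\le b\le a\le1}\omega(a,b)/\sqrt{ab}$. For the log-Euclidean metric this uses $(\log a-\log b)/(a-b)\le1/\sqrt{ab}$. Now apply (3.1), whose right side divided by $\sqrt{ab}$ is largest, up to a constant, at $a=b=\lambda$. The pair $(\lambda I,\,\lambda I+c\,\omega(\lambda,\lambda)uu^\top)$ gives the lower bound. ∎

**Proof of Corollary 2.** Coverage follows from Theorem 1. By Lemma 5, the norms at all points of $\mathcal C$ are comparable to the norm at $\hat\Sigma(x)$. Hence $\|S'-S\|_S\le C$ for all $S,S'\in\mathcal C$. Apply (4.9) with $\mathcal U=\mathcal V$. ∎

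**Proof of Proposition 1.** Let $h=n^{-1/(\beta+1)}$ and $\rho=h^{\beta/2}=(nh)^{-1/2}$. Take uniform ages and $\Sigma=\mathrm{diag}(1,v)$, where $v(t)=c_1h^\beta\psi((t-x)/h)$ and $c_1$ is small enough for (A2). Write $M=\sum_iw_iY_iY_i^\top$.

The distance $d_{BW}$ bounds differences between square roots of ordered eigenvalues, and between square roots of diagonal entries. Suppose that the error is below $c\rho$, where $c\le\sqrt{c_1}/2$. Then $\Pi(M)$ is nonsingular, so $\Pi(M)=M$, and
$$M_{22}\ge v(x)/4,\qquad|M_{11}-1|\le3c\rho.\tag{4.10}$$

With probability at least $3/4$, at most $8nh$ ages lie within $h$ of $x$. Condition on such ages. If $\sum w_i^2\le(\rho/50)^2$, the Cauchy–Schwarz inequality gives $E|M_{22}|\le\sqrt8\,v(x)/50$. By Markov's inequality, (4.10) then has probability at most $1/4$.

Otherwise $Q=M_{11}-1$ is a quadratic polynomial in Gaussian variables with variance at least $2(\rho/50)^2$. Every such polynomial satisfies $P\{|Q|\le s(EQ^2)^{1/2}\}\le C\sqrt s$ (Carbery and Wright, 2001). For small $c$, (4.10) again has probability at most $1/4$. The unconditional probability of (4.10) is thus at most $1/2$, and $\rho=n^{-\beta/(2\beta+2)}$. ∎
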